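# How many visits does it take to measure a treatment event in disease progression?

Claude

*Autonomous unpublished manuscript*

## Abstract

Clinical records often contain only a few visits per patient, and the times of both visits and treatment depend on the course of the disease. Low-rank models of progression are meant to make up for this by sharing information between patients. We determine when they help in measuring a treatment effect. Suppose that $N$ patients have $m$ visits each, that their untreated trajectories have $\beta$ bounded derivatives and rank $r$, and that timing may depend arbitrarily on the trajectory. There is a threshold at $2r+1$ visits. At or above it, the minimax rate for estimating or detecting the effect is $N^{-\beta/(2\beta+1)}$. Below it, for $\beta\ge m-1$, the rate is $N^{-(m-1)/(3m-2)}$, exactly as if there were no rank assumption. The threshold persists for rougher trajectories, where we find the exponent in all cases except $m=2r$. For polynomial trajectories with $K$ coefficients, the rate $N^{-1/2}$ is attainable if and only if $m>\min(K,2r)$.

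## 1 Introduction

A patient who improves after surgery might have improved without it. To tell the two apart, one has to separate the intervention from the natural course of the disease, often from two or three noisy examinations. Moreover, patients are examined and operated on because of how their disease is developing.

Wang, Zhang, Deng, Huang and Kidziński [23] proposed a model for such data. Building on the matrix completion framework of [16], they take the untreated trajectories to have low rank and let treatment add a constant $\mu$. They prove that their Coordinatewise-Soft-Impute (CSI) algorithm solves the associated convex program. They close by asking for a statistical test of whether surgery helps.

The available theory does not say whether such a test can have power. Guarantees for low-rank panels require many observations per unit. Guarantees for short panels require known components, a common time grid, or restrictions on the confounding. The cerebral palsy data in [23] have about two irregular visits per patient, and the reported fit has rank six.

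Our contribution has three parts. First, we construct an estimator that works with $2r+1$ visits, with no assumption on the strength of the components and no model for the timing. Second, we prove that its rate is optimal. In particular, the scalar $\mu$ is as hard to estimate as a whole smooth curve, even at rank one and under arbitrarily weak confounding. Third, we prove that with $2r$ visits or fewer every method is slower than $N^{-1/3}$, and we find the exponent outside one boundary case. For trajectories with four derivatives, the minimax rates are as follows.

| Visits $m$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| Rank 1 | $N^{-1/4}$ | $N^{-4/9}$ | $N^{-4/9}$ | $N^{-4/9}$ |
| Rank 2 | $N^{-1/4}$ | $N^{-2/7}$ | $N^{-3/10}$ | $N^{-4/9}$ |
| No rank assumption | $N^{-1/4}$ | $N^{-2/7}$ | $N^{-3/10}$ | $N^{-4/13}$ |

These are also the smallest effects that a test can reliably detect, which answers the question of [23] at the level of rates.

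Section 2 sets up the problem and discusses earlier work. Section 3 describes the estimator. Section 4 states the theorems and the lemmas behind them, and Section 5 lists what remains open. All proofs are in Appendix B.

## 2 Problem statement and related work

Patient $i\in\{1,\dots,N\}$ has an untreated trajectory $y_i:[0,1]\to\mathbb R$ and a treatment time $s_i\in[0,1]\cup\{\infty\}$. The patient is seen at $m\ge2$ times $\mathbf t_i=(t_{i,1},\dots,t_{i,m})\in[0,1]^m$, listed in random order. We call $z_i=(\mathbf t_i,s_i)$ the *schedule*.

For a schedule $z=(\mathbf t,s)$, let $\mathbf d(z)$ be the vector with entries $d_j=\mathbf 1\{t_j\ge s\}$. For a function $g$, let $g(\mathbf t)=(g(t_1),\dots,g(t_m))'$. We observe $z_i$ and
$$
\mathbf Y_i=y_i(\mathbf t_i)+\mu\,\mathbf d(z_i)+\boldsymbol\epsilon_i .
$$
This is the model $Y\approx WB'+\mu I_S$ of [23], before truncating the basis and rounding times to a grid.

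The triples $(y_i,z_i,\boldsymbol\epsilon_i)$ are i.i.d. Fix an integer $\beta\ge1$, a rank $1\le r\le\infty$, and constants $L,\sigma>0$ and $c_0\in(0,1]$. We assume:

- **(A1) Smoothness.** Almost surely $y_i\in C^\beta[0,1]$ and $\|y_i\|_\beta:=\max_{0\le k\le\beta}\|y_i^{(k)}\|_\infty\le L$.
- **(A2) Low rank.** Almost surely $y_i$ lies in an unknown, nonrandom linear space of dimension at most $r$. The value $r=\infty$ imposes nothing.
- **(A3) Irregular schedules.** $\mathbb P(z_i\in A)\ge c_0\operatorname{vol}(A)$ for all Borel $A\subset[0,1]^{m+1}$.
- **(A4) Noise.** $\mathbb E[\exp(v'\boldsymbol\epsilon_i)\mid y_i,z_i]\le\exp(\sigma^2|v|^2/2)$ for all $v\in\mathbb R^m$.

Assumption (A3) concerns only the observable law of the schedule. The dependence between $z_i$ and $y_i$ is unrestricted, in keeping with the distribution-free treatment of $W$ in [23]. Assumption (A4) allows correlated and heteroskedastic errors, but it excludes decisions that react to the measurement error itself.

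Patients with fewer than $m$ visits may also be present, provided (A3) holds for the event that a patient has $m$ visits and a schedule in $A$. Our procedures give the other patients weight zero, and the proofs are unchanged.

Fix $\alpha\in(0,1/4]$. We study two quantities, with all requirements holding uniformly over $\mu\in\mathbb R$ and the laws satisfying (A1)–(A4).

- The *estimation radius* $R_N$ is the infimum of $x$ such that some estimator has $\mathbb P(|\hat\mu-\mu|>x)\le\alpha$.
- The *detection radius* $\rho_N$ is the infimum of $\delta$ such that some test of $\mu=0$ against $\mu\ge\delta$ has both error probabilities at most $\alpha$.

An estimator with radius $x$ gives the confidence interval $\hat\mu\pm x$ and the test that rejects when $\hat\mu>x$. Hence $\rho_N\le2R_N$.

Unless stated otherwise, the constants $c,C$ and those implicit in $\lesssim$ and $\asymp$ depend only on $m,r,\beta,L,\sigma,c_0,\alpha$.

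### 2.1 Mixed-effect and random-coefficient models

Mixed-effect models and functional principal components [15, 17] treat the schedule as independent of the random effects. Under independence, the mean curve can be estimated at the usual nonparametric rate with any bounded number of visits [7]. Informative visits are commonly handled by modeling their intensity [18].

If the $r$ components are known, they can be projected out patient by patient. This tolerates arbitrary dependence and gives the rate $N^{-1/2}$ when $m>r$ (Chamberlain [9]). For $m=r$, Graham and Powell [14] estimate common parameters from units whose design is nearly singular. Chen, Jin and Ren [10] recently improved their rates, assuming that certain conditional expectations are smooth in the determinant of the design.

Our estimator below the threshold uses the same idea of nearly singular designs, together with the differencing of close observations familiar from variance estimation [4]. What is new in that regime is the lower bound.

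### 2.2 Matrix completion and factor models

Athey et al. [5] apply nuclear norm penalties to causal panels. Farias, Li and Peng [11] debias an estimator closely related to CSI and obtain optimal rates, up to logarithms, for strong factors. Armstrong, Weidner and Zeleneev [3] allow weak factors, and Zhu [24] gives lower bounds for that case. These results concern panels in which both dimensions grow.

Methods for a fixed number of periods [1, 8] use a common grid together with rank conditions or instruments. The count $2r+1$ appears in the identification theory of factor analysis [2]. Conditions involving twice the rank appear in panel regression [19]. We know of no earlier minimax theory for a treatment effect with unknown components and a bounded number of irregular, informative visits.

## 3 Estimating the effect without recovering the trajectories

A component that is too weak to be recovered can still bias an estimate of $\mu$. We therefore do not try to recover the latent space. Instead we compare candidate spaces in pairs, in the spirit of estimation by pairwise tests [6].

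Fix a $K$-dimensional space $\mathcal H$ of Borel functions. For a subspace $G\subset\mathcal H$, let $w_G(z)$ be the projection of $\mathbf d(z)$ onto the orthogonal complement of $\{g(\mathbf t):g\in G\}$ in $\mathbb R^m$. Define the contrast
$$
\Psi_G(u)=\frac1N\sum_{i=1}^N w_G(z_i)'\big(\mathbf Y_i-u\,\mathbf d(z_i)\big),\qquad u\in\mathbb R .
$$

If $G$ contains the trajectories, then $\Psi_G(\mu)$ is pure noise. So at the true effect and the true space $V$, the contrast $\Psi_{U+V}$ is small for every competing space $U$. Any two pairs $(u,V)$ and $(\tilde u,\tilde V)$ with this property share the contrast $\Psi_{V+\tilde V}$. This forces $u\approx\tilde u$, provided that projecting out $2r$ dimensions leaves some of the treatment signal.

### 3.1 Paired-Subspace-Contrast (PSC) algorithm

> **Algorithm 1: Paired-Subspace-Contrast**
>
> 1. Let $\mathcal V$ be the set of subspaces of $\mathcal H$ of dimension at most $r$.
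> 2. For $u\in\mathbb R$ and $V\in\mathcal V$, set $Q(u,V)=\sup_{U\in\mathcal V}|\Psi_{U+V}(u)|$.
> 3. Choose $(\hat\mu,\hat V)$ with $Q(\hat\mu,\hat V)\le\inf Q+N^{-1/2}$, and output $\hat\mu$.

The criterion is semialgebraic in the outcomes, the basis values and the coordinates of $V$, so a measurable choice exists. Only an upper bound on the rank is needed, and above the threshold one may always use $\lfloor(m-1)/2\rfloor$. The optimization is not convex, and we make no claim about its running time.

## 4 Minimax analysis

Our main result locates the threshold and gives the rates on both sides.

**Theorem 1.** *For all large $N$, the following bounds hold for $R_N$, and also for $\rho_N$.*

*(a) If $m\ge2r+1$, then*
$$R_N\asymp N^{-\beta/(2\beta+1)}.$$

*(b) If $m\le2r$ and $\beta\ge m-1$, then*
$$R_N\asymp N^{-(m-1)/(3m-2)}.$$

*(c) If $m\le2r-1$ and $\beta<m-1$, then*
$$(N\log^{m-2}N)^{-\beta/(3\beta+1)}\lesssim R_N\lesssim N^{-\beta/(3\beta+1)}.$$

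*(d) If $m=2r$ and $\beta<m-1$, then*
$$N^{-(m-1)/(3m-2)}\lesssim R_N\lesssim N^{-\beta/(3\beta+1)}.$$

*In particular, $R_N=O(N^{-1/3})$ if and only if $m\ge2r+1$. All lower bounds hold with schedules known to be uniform and noise known to be $\mathcal N(0,\sigma^2I_m)$.*

PSC attains the rate in (a). The other upper bounds are attained by the local estimator of Appendix A, which ignores the rank. When $\beta\ge2r-1$, parts (a) and (b) give the exact rate for every $m$. The exponents in (d) do not match, and we leave that case open.

The upper bound in (a) follows from a finite-sample bound that holds for any basis.

**Theorem 2.** *Assume (A3), (A4) and $m>\min(K,2r)$. Suppose that, for some nonrandom $V_0\in\mathcal V$, almost surely $\inf_{g\in V_0}\|y_i-g\|_\infty\le\eta$. There is $C=C(m,\sigma,c_0,\alpha)$ such that, for $N\ge CK$, the PSC estimator satisfies*
$$
|\hat\mu-\mu|\le C\big(\sqrt{K/N}+\eta\big)
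$$
*with probability at least $1-\alpha$.*

For a fixed polynomial basis, an instance of the setting in [23], the answer is complete.

**Corollary 1.** *Restrict the model to polynomial trajectories of degree less than a fixed $K$. With constants also depending on $K$, both $R_N$ and $\rho_N$ are of order $N^{-1/2}$ if $m>\min(K,2r)$, and of order $N^{-(m-1)/(3m-2)}$ otherwise.*

If the latent space is known, Theorem 2 with $\mathcal H=V_0$ gives the rate $N^{-1/2}$ from $r+1$ visits. When $K\ge2r$, not knowing it therefore costs exactly $r$ further visits.

The nonparametric rate in Theorem 1(a) does not come from strong confounding.

**Proposition 1.** *Let $\kappa>0$, $r=1$ and $m\ge2$. Restrict the model to laws under which the conditional density of $z_i$ given $y_i$ lies in $[1-\kappa,1+\kappa]$ on $[0,1]^{m+1}$. Then still $\rho_N\ge c_\kappa N^{-\beta/(2\beta+1)}$ for large $N$.*

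The proofs use six lemmas. The first two give Theorem 2. In both, $G$ ranges over the subspaces of $\mathcal H$ of dimension at most $m-1$.

**Lemma 1.** *Under (A3), $\mathbb E|w_G(z_1)|^2\ge c_02^{-m}/(8m)$ for every $G$.*

The map $G\mapsto w_G$ is discontinuous, so its complexity has to be controlled algebraically.

**Lemma 2.** *Under (A4), there is $C=C(m)$ such that*
$$
\mathbb E\sup_G\Big|\frac1N\sum_iw_G(z_i)'\boldsymbol\epsilon_i\Big|\le C\sigma\sqrt{\frac KN},
\qquad
\mathbb E\sup_G\Big|\frac1N\sum_i|w_G(z_i)|^2-\mathbb E|w_G(z_1)|^2\Big|\le C\sqrt{\frac KN}.
$$

The next two lemmas show that, for most schedules, a bounded polynomial can imitate a small treatment effect. Put $u_j=|t_j-s|$, and let $\Pi(z)$ be the product of the $m-1$ largest of $u_1,\dots,u_m$. We ignore the null set on which two coordinates of $z$ coincide.

**Lemma 3.** *For $z\in[0,1]^{m+1}$, let $p_z$ be the polynomial of degree at most $m-1$ with $p_z(\mathbf t)=\mathbf d(z)$. Its coefficients are at most $C(m)/\Pi(z)$ in absolute value.*

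**Lemma 4.** *Let $z$ be uniform on $[0,1]^{m+1}$. For $0<x\le1/2$ and $j\ne l$,*
$$
\mathbb P(\Pi(z)<x)\le Cx^{m/(m-1)},\qquad
\mathbb P(\Pi(z)<x\mid t_j,t_l)\le Cx\log^{m-2}(1/x).
$$

The lower bounds in (a) and (c) use a random latent space built from bumps with independent signs, a device familiar from functional estimation [20]. To show that this space cannot be detected, we need a second-order concentration inequality. More general inequalities of this kind are due to Götze and Sambale [13]. We include a short proof of the form we use.

**Lemma 5.** *Let $F$ be a function of independent, finitely valued $X_1,\dots,X_n$, with $\mathbb E[F\mid X_a]=0$ for every $a$. Suppose every mixed second difference of $F$ in two distinct coordinates is at most $A$ in absolute value. If $2n^2A^2<1$, then $\mathbb Ee^F\le(1-2n^2A^2)^{-1/4}$.*

For the last lemma, fix $0<h\le1$. Let $\xi=(\xi_k)_{0\le k\le\lfloor1/h\rfloor+1}$ be independent uniform signs. For a schedule $z$, write
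$$k_j=\lfloor t_j/h\rfloor,\qquad \zeta_j=(\xi_{k_j},\xi_{k_j+1}).$$
Call $z$ *separated* if $|t_j-t_l|\ge mh$ for all $j\ne l$. In that case $\zeta_1,\dots,\zeta_m$ are independent.

For $M:[0,1]^{m+1}\to\mathbb R^m$, let $P_M$ be the law of $N$ i.i.d. pairs $(z,\mathbf Y)$ with $z$ uniform and $\mathbf Y\mid z\sim\mathcal N(M(z),\sigma^2I_m)$.

**Lemma 6.** *Let $B\subset[0,1]^{m+1}$ satisfy $\mathbb P(z\in B\mid t_j,t_l)\le\pi$ for uniform $z$ and all $j\neq l$. Let $\Delta_\xi(z)\in\mathbb R^m$ depend on $\xi$ only through $\zeta_1,\dots,\zeta_m$, and suppose that*

1. *$|\Delta_\xi(z)|\le\gamma\mathbf 1_B(z)$, where $\gamma^2\le\sigma^2h$;*
2. *$\mathbb E_\xi[\Delta_\xi(z)\mid\zeta_j]=0$ for every separated $z$ and every $j$.*

*There is $c(m)>0$ such that, if $N\gamma^2\pi h\le c(m)\sigma^2$, then for every nonrandom $M$,*
$$\operatorname{TV}\big(\mathbb E_\xi P_{M+\Delta_\xi},\,P_M\big)\le1/8 .$$

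## 5 Conclusion and Future Work

Whether a treatment helps can be tested from two visits per patient, even when timing depends arbitrarily on the disease trajectory. For smooth trajectories, low rank begins to improve the rate at exactly $2r+1$ visits. With two visits, detecting an effect of size $\delta$ takes on the order of $\delta^{-4}$ patients, whatever the rank and smoothness. The rank-six fit in [23] corresponds to a threshold of thirteen visits. These are worst-case statements, and they do not imply that the estimate reported there is wrong.

Several questions remain. The exponent in Theorem 1(d) is undetermined, as is the need for the logarithm in (c). We do not know whether a polynomial-time algorithm attains the rate in (a). Under bounded confounding, Proposition 1 shows that the rate in (a) does not improve, but the threshold might move. Finally, decisions that react to measurement error, and effects that vary with the latent trajectory, need further ideas.

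## Appendix A. Local-Extrapolation algorithm

> **Algorithm 2: Local-Extrapolation**
>
> 1. Set $q=\min(\beta,m-1)$ and $h=N^{-1/(3q+1)}$.
> 2. Select the patients with $s_i\in[1/3,2/3]$, with $t_{i,1}-s_i\in[-2h,-h]$, and with $t_{i,j}-s_i\in[(2j-3)h,(2j-2)h]$ for $2\le j\le q+1$.
> 3. For each selected patient, let $\ell_i$ be the polynomial of degree at most $q-1$ through the points $(t_{i,j},Y_{i,j})$, $2\le j\le q+1$.
> 4. Output the average of $\ell_i(t_{i,1})-Y_{i,1}$ over the selected patients, or $0$ if there are none.

## Appendix B. Proofs

**Proof of Lemma 1.** Write $0=t_{(0)}\le t_{(1)}\le\dots\le t_{(m)}$ for the ordered visits. The set of $\mathbf t$ with $t_{(j)}-t_{(j-1)}\ge1/(2m)$ for all $1\le j\le m$ has volume $2^{-m}$. Fix such a $\mathbf t$.

Since $\dim G<m$, there is a unit vector $v$ orthogonal to $\{g(\mathbf t):g\in G\}$. It does not depend on $s$, and $|w_G(z)|\ge|v'\mathbf d(z)|$. Order the coordinates of $v$ by visit time, and put $S_j=\sum_{l\ge j}v_{(l)}$ and $S_{m+1}=0$. For $s\in(t_{(j-1)},t_{(j)}]$ we have $v'\mathbf d(z)=S_j$. Also
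$$1=\sum_{j=1}^m(S_j-S_{j+1})^2\le4\sum_{j=1}^mS_j^2.$$
Therefore $\int_0^1|w_G(\mathbf t,s)|^2ds\ge1/(8m)$. Integrate over $\mathbf t$ and apply (A3). ∎

**Proof of Lemma 2.** We use two published facts.

- If $n\ge p$, then $n$ real polynomials of degree at most $D$ in $p$ variables take at most $(8eDn/p)^p$ sign patterns in $\{-,0,+\}^n$ ([22]; see [12] for this form).
- A class of functions bounded by $b$, whose subgraphs have VC dimension at most $v\geq1$, has $L_2$ covering numbers at most $(Cb/\varepsilon)^{Cv}$ for $0<\varepsilon<b$, under every probability measure [21, Theorem 2.6.7].

Fix a basis of $\mathcal H$ and describe $G$ by the coefficients of $m-1$ spanning functions. This uses $p=K(m-1)$ real parameters. For fixed $z$, the $m\times(m-1)$ matrix $H$ of their values at $\mathbf t$ is linear in the parameters.

For a set $J$ of columns, put $D_J=\det(H_J'H_J)$, with $D_\emptyset=1$. The signs of the $D_J$ determine a maximal independent set $J$, and for that set
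$$
D_J\,w_G(z)=D_J\,\mathbf d(z)-H_J\operatorname{adj}(H_J'H_J)H_J'\,\mathbf d(z).
$$
So for fixed $z$, $j$ and $x$, whether $w_G(z)_j>x$ is determined by the signs of at most $2^m$ polynomials of degree at most $2m$.

If $n\ge p$ pairs $(z,x)$ are shattered, the first fact gives $2^n\le(16em2^mn/p)^p$, and hence $n\le C(m)p$. Apply the second fact to each coordinate, using $|w_G|\le\sqrt m$. The vector-valued class $\{w_G\}$ then has $L_2$ metric entropy at most $CK\log(C/\varepsilon)$ under every probability measure. So does $\{|w_G|^2\}$, because squaring is Lipschitz on bounded sets.

Given the schedules, the process $N^{-1/2}\sum_iw_G(z_i)'\boldsymbol\epsilon_i$ is sub-Gaussian for $\sigma$ times the empirical $L_2$ metric. Dudley's entropy integral [21, Corollary 2.2.8] bounds its expected absolute supremum by $C\sigma\sqrt K$. This is the first claim. The second follows from the same integral after symmetrization [21, Lemma 2.3.1]. ∎

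**Proof of Lemma 3.** For nonempty $J\subset\{1,\dots,m\}$, let $[J]$ be the divided difference of the values $d_j$ at the nodes $t_j$, $j\in J$. Let $\Pi_J$ be the largest product of $|J|-1$ of the numbers $u_j$, $j\in J$. We show by induction that
$$|[J]|\le2^{|J|-1}/\Pi_J .$$

This is clear if $|J|=1$. If $|J|\ge2$ and all nodes lie on one side of $s$, then $[J]=0$. Otherwise, let $t_a$ be a node farthest from $s$, and let $t_b$ be a node on the other side. Then $|t_a-t_b|\ge u_a$.

For every $k\in J$ we have $\Pi_J\le u_a\Pi_{J\setminus k}$. To see this, delete the factor $u_k$ from the product defining $\Pi_J$ if it occurs, and delete any factor otherwise. Hence
$$
|[J]|=\frac{\big|[J\setminus a]-[J\setminus b]\big|}{|t_a-t_b|}\le\frac{2^{|J|-1}}{\Pi_J}.
$$
Since every $u_j\le1$, we have $\Pi_J\ge\Pi(z)$. The lemma now follows from Newton's formula $p_z(t)=\sum_{k=1}^m[\{1,\dots,k\}]\prod_{l<k}(t-t_l)$. ∎

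**Proof of Lemma 4.** Given $s$, the $u_j$ are independent with densities at most $2$. As a function of $u$, $\Pi$ is homogeneous of degree $m-1$. Thus
$$
\mathbb P(\Pi<x)\le2^mx^{m/(m-1)}\operatorname{vol}\{u\in(0,\infty)^m:\Pi<1\}.
$$
We check that the last volume is finite. By symmetry assume $u_1$ is smallest, so that $u_1<1$. Put $u_j=u_1v_j$ for $j\ge2$, and $X=u_1^{-(m-1)}$. Integrating out $v_m$ first gives
$$\operatorname{vol}\{v\in[1,\infty)^{m-1}:v_2\cdots v_m<X\}\le X\log^{m-2}X .$$
The Jacobian is $1/X$, so the volume is at most $m\int_0^1((m-1)\log(1/u))^{m-2}du<\infty$.

For the second bound take $(j,l)=(1,2)$, and note that $\Pi\ge u_2\cdots u_m$. Given $t_1,t_2$, the variable $u_2$ has density at most $2$. Given also $s$, the variables $u_3,\dots,u_m$ are independent with densities at most $2$. The conditional probability is therefore at most
$$
2^{m-1}\operatorname{vol}\Big\{u\in[0,1]^{m-1}:\prod_k u_k<x\Big\}=2^{m-1}x\sum_{k=0}^{m-2}\frac{\log^k(1/x)}{k!}. \qquad∎
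$$

**Proof of Lemma 5.** Let $D_a=\mathbb E[F\mid X_{\le a}]-\mathbb E[F\mid X_{<a}]$, so that $F=\sum_aD_a$. Put $M_a=\mathbb E[e^{2D_a}\mid X_{<a}]$. The product $\prod_a(e^{2D_a}/M_a)$ has mean one, so Cauchy–Schwarz gives $(\mathbb Ee^F)^2\le\mathbb E\prod_aM_a$.

From $e^x\le x+e^{x^2}$ we get $M_a\le\mathbb E[e^{4D_a^2}\mid X_{<a}]$. By the inequalities of Hölder and Jensen,
$$
(\mathbb Ee^F)^2\le\prod_a(\mathbb EM_a^n)^{1/n}\le\max_a\mathbb Ee^{4nD_a^2}.
$$

Given $X_a$, the variable $D_a$ has mean $\mathbb E[F\mid X_a]-\mathbb EF=0$. It is an average of first differences of $F$ in coordinate $a$, so changing one other coordinate changes it by at most $A$. By the bounded differences inequality, it is conditionally sub-Gaussian with variance proxy $\nu=nA^2/4$. Such a variable satisfies $\mathbb Ee^{\lambda D_a^2}\le(1-2\lambda\nu)^{-1/2}$ for $0\le2\lambda\nu<1$. Take $\lambda=4n$. ∎

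**Proof of Lemma 6.** Rescale so that $\sigma=1$, and put $\theta=N\gamma^2\pi h$. Let $\tilde\xi$ be an independent copy of $\xi$. The $\chi^2$ divergence of the mixture from $P_M$ satisfies
$$
1+\chi^2=\mathbb E\Big(\int e^{\Delta_\xi'\Delta_{\tilde\xi}}\,dz\Big)^N
\le\mathbb E\exp\Big(N\int\Delta_\xi'\Delta_{\tilde\xi}\,dz+N\gamma^4\pi\Big).
$$
Here we used $e^x\le1+x+x^2$ for $|x|\le1$, and $\operatorname{vol}(B)\le\pi$.

Since $\gamma^2\le h$, we have $N\gamma^4\pi\le\theta$. The schedules in $B$ that are not separated have volume at most $C\pi h$, so they contribute at most $C\theta$ to the exponent.

For separated $z$, let $\tau(z)\in\{0,\dots,m\}$ be the least residue modulo $m+1$ taken by none of $k_1,\dots,k_m$. Fix $\tilde\xi$ and define
$$
F_\tau(\xi)=N\int_{\{z\text{ separated},\ \tau(z)=\tau\}}\Delta_\xi'\Delta_{\tilde\xi}\,dz .
$$
Group the signs into consecutive blocks $X_1,\dots,X_n$, ending a block at each index congruent to $\tau$. Then $n\le3/h$.

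For $z$ in the domain of integration, each $\zeta_j$ lies within a single block, because $k_j\not\equiv\tau$. Different visits use different blocks, because $|k_j-k_l|\ge m$. Hypothesis 2 therefore gives $\mathbb E[F_\tau\mid X_a]=0$ for all $a$.

A schedule contributes to a mixed second difference in blocks $a\ne b$ only if it lies in $B$ and has a visit in each of the two blocks. Such schedules have volume at most $C\pi h^2$. So these differences are at most $CN\gamma^2\pi h^2=C\theta h$.

For small $\theta$, convexity and Lemma 5 now give
$$
\mathbb E_\xi\exp\Big(\sum_\tau F_\tau\Big)\le\frac1{m+1}\sum_\tau\mathbb E_\xi e^{(m+1)F_\tau}\le(1-C\theta^2)^{-1/4}.
$$
Thus $1+\chi^2\le e^{C\theta}(1-C\theta^2)^{-1/4}$. Since $\operatorname{TV}\le\frac12\sqrt{\chi^2}$, the lemma follows. ∎

**Proof of Theorem 2.** Every sum of two members of $\mathcal V$ has dimension at most $\min(K,2r)\le m-1$. By Lemmas 1 and 2 and Markov's inequality, for $N\ge CK$ the following hold with probability at least $1-\alpha$:
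$$
\inf_G\frac1N\sum_i|w_G(z_i)|^2\ge c,\qquad
\sup_G\Big|\frac1N\sum_iw_G(z_i)'\boldsymbol\epsilon_i\Big|\le C\sqrt{K/N}.
$$
We work on this event.

For any $U\in\mathcal V$, the vector $w_{U+V_0}(z_i)$ has norm at most $\sqrt m$ and is orthogonal to $g(\mathbf t_i)$ for all $g\in V_0$. Hence
$$Q(\mu,V_0)\le m\eta+C\sqrt{K/N}.$$

Now take $G=\hat V+V_0$. By the definition of $Q$,
$$
|\Psi_G(\mu)|\le Q(\mu,V_0),\qquad|\Psi_G(\hat\mu)|\le Q(\hat\mu,\hat V)\le Q(\mu,V_0)+N^{-1/2}.
$$
Since $w_G'\mathbf d=|w_G|^2$, we also have
$$\Psi_G(\mu)-\Psi_G(\hat\mu)=(\hat\mu-\mu)\frac1N\sum_i|w_G(z_i)|^2.$$
Therefore $c|\hat\mu-\mu|\le2Q(\mu,V_0)+N^{-1/2}$. ∎

**Proof of Theorem 1.** Because $\rho_N\le2R_N$, it suffices to bound $R_N$ from above and $\rho_N$ from below.

*Step 1: the upper bound in (a).* Split $[0,1]$ into $J=\lceil N^{1/(2\beta+1)}\rceil$ equal intervals. Let $\mathcal H$ consist of the piecewise polynomials of degree less than $\beta$, so that $K=\beta J$.

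Let $\mathcal T$ replace a $C^\beta$ function, on each interval, by its Taylor polynomial of degree $\beta-1$ at the left endpoint. This map is linear, so the functions $\mathcal Ty_i$ lie in a nonrandom subspace of $\mathcal H$ of dimension at most $r$. Moreover $\|y_i-\mathcal Ty_i\|_\infty\le LJ^{-\beta}$. Theorem 2 gives $R_N\lesssim N^{-\beta/(2\beta+1)}$.

*Step 2: the upper bounds in (b), (c) and (d).* Use Algorithm 2. For large $N$, (A3) shows that the number of selected patients is binomial with mean at least $c_0Nh^{q+1}/3=c_0h^{-2q}/3$. It therefore exceeds $ch^{-2q}$ with probability tending to one, uniformly over the model.

For a selected patient, the interpolation nodes are at least $h$ apart and lie within $(2q+2)h$ of $t_{i,1}$. So the Lagrange weights at $t_{i,1}$ are bounded by a constant, and they sum to one. The first visit is untreated and the $q$ nodes are treated. The interpolation remainder formula gives
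$$
\ell_i(t_{i,1})-Y_{i,1}=\mu+b_i+e_i,\qquad|b_i|\le L\big((2q+2)h\big)^q/q!\,.
$$
Given all trajectories and schedules, the $e_i$ are independent and centered, with variance at most $C\sigma^2$. Chebyshev's inequality yields $R_N\lesssim h^q=N^{-q/(3q+1)}$.

In the remaining steps the schedules are uniform and the noise is independent $\mathcal N(0,\sigma^2I_m)$. We construct a law or mixture of laws with $\mu=0$, and another with $\mu=\delta$, at total variation distance at most $1/4$. The two error probabilities of any test then sum to at least $3/4>2\alpha$, so $\rho_N\ge\delta$. We drop the patient index.

*Step 3: the lower bounds in (b) and (d).* We may assume $r$ is finite, replacing $\infty$ by $m$. Let $B=\{\Pi<C_1\delta\}$. By Lemma 3 we can choose $C_1$ so that, for $z\notin B$, every sum of a subset of the monomial terms of $\delta p_z$ has $\|\cdot\|_\beta\le L$.

Since $m\le2r$, we can write $p_z=p_z^0+p_z^1$ with
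$$
p_z^0\in\operatorname{span}\{1,\dots,t^{r-1}\},\qquad p_z^1\in\operatorname{span}\{t^r,\dots,t^{2r-1}\}.
$$
For $z\notin B$ define
$$
\text{null: }\ \mu=0,\ y=\delta p_z^0;\qquad\quad\text{alternative: }\ \mu=\delta,\ y=-\delta p_z^1. \tag{B.1}
$$
For $z\in B$ set $y=0$ under both hypotheses. Both laws satisfy (A1)–(A4).

Off $B$, the conditional means of $\mathbf Y$ coincide, because $p_z(\mathbf t)=\mathbf d(z)$. On $B$ they differ by $\delta\mathbf d(z)$. By Lemma 4, the Kullback–Leibler divergence between the two samples is at most
$$
\frac{Nm\delta^2\operatorname{vol}(B)}{2\sigma^2}\le CN\delta^{(3m-2)/(m-1)}.
$$
Take $\delta=cN^{-(m-1)/(3m-2)}$ with $c$ small, and apply Pinsker's inequality.

*Step 4: the lower bound in (a).* Fix a smooth $\phi$ supported on $[-1,1]$ with $\sum_{k\in\mathbb Z}\phi(x-k)^2=1$. One is obtained by normalizing any smooth bump that is positive exactly on $(-1,1)$. Define
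$$
f_0(t)=\sum_{k\text{ even}}\xi_k\phi(t/h-k),\qquad f_1(t)=\sum_{k\text{ odd}}\xi_k\phi(t/h-k).
$$
The bumps within each sum do not overlap. So $f_0^2$ and $f_1^2$ do not depend on $\xi$, and $f_0^2+f_1^2=1$. Also $\|f_0\|_\beta,\|f_1\|_\beta\le Ch^{-\beta}$.

Draw $\xi$ once for the whole sample, and define
$$
\text{null: }\ \mu=0,\ y=\delta\Big(\sum_jd_jf_0(t_j)\Big)f_0;\qquad
\text{alternative: }\ \mu=\delta,\ y=-\delta\Big(\sum_jd_jf_1(t_j)\Big)f_1 .
$$
Take $h=N^{-1/(2\beta+1)}$ and $\delta=ch^\beta$. For small $c$ and every fixed $\xi$, both laws satisfy (A1)–(A4) with rank one.

Let $M_k(z)=\delta d_kf_0(t_k)^2$, which does not depend on $\xi$. Using $f_0^2+f_1^2=1$, the conditional mean of $Y_k$ under the null and the alternative equals $M_k(z)$ plus, respectively,
$$
\delta\sum_{j\ne k}d_jf_0(t_j)f_0(t_k)\qquad\text{and}\qquad-\delta\sum_{j\ne k}d_jf_1(t_j)f_1(t_k).
$$
For separated $z$, each term is a product of centered functions of two independent variables $\zeta_j,\zeta_k$. So hypothesis 2 of Lemma 6 holds.

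Apply that lemma with $B=[0,1]^{m+1}$, $\pi=1$ and $\gamma=m^{3/2}\delta$. We have $N\gamma^2h=m^3c^2$, and $\gamma^2\le\sigma^2h$ for small $c$. Both mixtures are therefore within $1/8$ of $P_M$.

*Step 5: the lower bound in (c).* Here $m\ge3$, so $r\ge2$. Polynomials now need at most $2r-1$ of the $2r$ available dimensions. We use the spare one to hide the effect on $B=\{\Pi<C_1\delta\}$ as well.

Let $f=f_0+f_1$, with $h$ to be chosen. The latent spaces under the null and the alternative are
$$
V_0=\operatorname{span}\{1,\dots,t^{r-2},f\},\qquad V_1=\operatorname{span}\{t^{r-1},\dots,t^{2r-2}\}.
$$
Off $B$, use (B.1), where $p_z^0$ now denotes the part of $p_z$ of degree at most $r-2$, and $p_z^1=p_z-p_z^0$.

On $B$, set $y=0$ under the alternative. Under the null, put $x_l=f(t_l)$ and
$$
y=\delta\sum_jd_jg_j,\qquad g_j=x_jf+(x_j^2-1)\Big(f\sum_{l\ne j}x_l-1\Big)\in\operatorname{span}\{1,f\}\subset V_0 .
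$$
As $|x_l|\le\sqrt2$, we have $\|y\|_\beta\le C\delta h^{-\beta}$. So (A1) holds with $h=C_2\delta^{1/\beta}$ for a large constant $C_2$.

Let $M$ be the conditional mean under the alternative. It does not depend on $\xi$. The conditional mean under the null is $M+\Delta_\xi$, where
$$
\Delta_\xi(z)_k=\delta\,\mathbf 1_B(z)\sum_jd_j\big(g_j(t_k)-\mathbf 1\{j=k\}\big).
$$
Direct expansion gives
$$
g_j(t_j)-1=(x_j^3-x_j)\sum_{l\ne j}x_l,
$$
$$
g_j(t_k)=x_jx_k+(x_j^2-1)(x_k^2-1)+(x_j^2-1)\,x_k\sum_{l\ne j,k}x_l\qquad(k\ne j).
$$
For separated $z$, the $x_l$ are independent and symmetric, with variance one. Every term above is thus a product of centered functions of at least two different $\zeta$'s. So hypothesis 2 of Lemma 6 holds.

We may take $\gamma=C\delta$ and, by Lemma 4, $\pi=C\delta\log^{m-2}(1/\delta)$. For small $\delta$ we have $h\le1$ and $\gamma^2\le\sigma^2h$, and
$$
N\gamma^2\pi h\le CN\delta^{3+1/\beta}\log^{m-2}(1/\delta).
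$$
Lemma 6 therefore applies with $\delta=c(N\log^{m-2}N)^{-\beta/(3\beta+1)}$, for small $c$ and large $N$. This proves (c).

Finally, $\beta/(2\beta+1)\ge1/3$, while the exponents of the lower bounds in (b), (c) and (d) are less than $1/3$. This gives the stated equivalence. ∎

**Proof of Corollary 1.** Suppose $m>\min(K,2r)$. Theorem 2 with $\eta=0$ gives the upper bound. The Gaussian submodel with $y=0$ gives the lower bound $cN^{-1/2}$.

Suppose $m\le\min(K,2r)$. Step 3 above is valid for every $\beta$ and uses only polynomials of degree less than $m\le K$, so it gives the lower bound. A polynomial of degree less than $K$ that is bounded by $L$ on $[0,1]$ has all derivatives bounded by $C(K)L$. So Step 2 applies with $q=m-1$. ∎

**Proof of Proposition 1.** Step 4 above is valid for every $m\ge2$. Under either hypothesis there, $y=\delta a(z)f_*$ with $|a(z)|\le m$, where $f_*$ is $f_0$ or $f_1$. Fix $\xi$ and a constant $A>m$. Replace this trajectory by $\delta A\omega f_*$, where $\omega\in\{\pm1\}$ is drawn separately for each patient with $\mathbb E[\omega\mid z]=a(z)/A$.

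The conditional density of $z$ given the trajectory is
$$\frac{1\pm a(z)/A}{1\pm\mathbb E a(z)/A},$$
which lies in $[1-\kappa,1+\kappa]$ for large $A$. Assumption (A1) holds after decreasing the constant in $\delta=ch^\beta$.

Given $z$, let $U$ and $\tilde U$ be independent copies of $\delta(A\omega-a(z))$. They are centered and bounded by $2A\delta$. The $\chi^2$ divergence of the new conditional law of $\mathbf Y$ from the old one is
$$
\mathbb E\exp\big(U\tilde U|f_*(\mathbf t)|^2/\sigma^2\big)-1\le C_\kappa\delta^4 .
$$
Since $\beta\ge1$, we have $N\delta^4\to0$. The replacement therefore moves each mixture by $o(1)$ in total variation. The two new mixtures are at distance at most $1/4+o(1)<1-2\alpha$, and so $\rho_N\ge\delta$. ∎
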